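# Hybrid ISTA at an Additive Price: Optimal Acceleration Using Untrusted Free-Form Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid ISTA inserts a deep neural network (DNN) of any architecture into the iterative shrinkage-thresholding algorithm (ISTA) without losing convergence. Its guarantees, however, do not improve when the network is accurate. We determine how many gradient evaluations are needed to profit from an accurate network while staying safe against an inaccurate one. The objective is convex with an $L$-smooth part, $L$ and the accuracy $\varepsilon$ are known, and the network supplies $k$ arbitrary proposals in advance. Running accelerated ISTA (FISTA) from the original start and from every proposal multiplies the cost by $k+1$. We show that the price is in fact additive.

For any fixed $\eta\in(0,1]$, our first algorithm needs, in expectation, at most $1+\eta$ times the FISTA bound for the best affine combination of these points, plus a term quadratic in $k$ and polylogarithmic in $1/\varepsilon$. For smooth objectives the leading constant improves to within $1+\eta$ of the optimal deterministic one. Our second algorithm uses exact centroids and needs
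$$O\big(1+r\sqrt{L/\varepsilon}\big)+\widetilde O\big(\min\{k,(LD^2/\varepsilon)^{1/3}\}\big)$$
evaluations. Here $r$ is the unknown distance from a minimizer to the convex hull of the points, and $D$ is the largest distance from a proposal to the start. For deterministic methods on smooth convex functions of unrestricted dimension, this is optimal up to logarithmic factors in the second term.

## 1 Introduction

Many signals must be reconstructed from fewer linear measurements than they have entries. A standard approach is to solve

$$\min_{\mathbf x\in\mathbb R^N}\ F(\mathbf x)=f(\mathbf x)+g(\mathbf x),\tag{1}$$

where $f$ is a convex data term with $L$-Lipschitz gradient and $g$ is a convex regularizer. The Lasso has $f(\mathbf x)=\frac12\|\mathbf{Ax}-\mathbf b\|^2$ and $g(\mathbf x)=\lambda\|\mathbf x\|_1$. Logistic and Huber data terms are other examples. Unmarked norms are Euclidean throughout.

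ISTA iterates the map

$$\mathcal T(\mathbf y)=\operatorname{prox}_{g/L}\big(\mathbf y-\nabla f(\mathbf y)/L\big).\tag{2}$$

Started at distance $R_0$ from a minimizer $\mathbf x^*$, its accelerated version FISTA [1] reaches accuracy $\varepsilon$ within $\lceil R_0\sqrt{2L/\varepsilon}\rceil$ steps.

Networks obtained by unfolding (2) often come close to a solution in a few layers [2], [3], but their guarantees are tied to special architectures. Zheng *et al.* [4] removed this restriction. Their hybrid ISTA averages an ordinary ISTA step with a second ISTA step taken from the output of a free-form DNN. This costs two gradients per iteration, and the proved rates do not improve with the accuracy of the network. One would like a hybrid that is provably fast when the network is good and loses almost nothing when it is bad. These two properties are called *consistency* and *robustness* [5].

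We formulate the question with no assumption on the network. Besides a starting point $\mathbf x^0$, we are given arbitrary proposals $\mathbf u^1,\dots,\mathbf u^k$. They may be the layer outputs of an unfolded network, samples from a generative model, or the predictions of an ensemble. Let
$$R_0\ \ge\ r_{\rm best}\ \ge\ r_{\rm conv}\ \ge\ r_{\rm aff}$$
be the distances from $\mathbf x^*$ to $\mathbf x^0$, to the set $\{\mathbf x^0,\mathbf u^1,\dots,\mathbf u^k\}$, to its convex hull, and to its affine hull. None of these distances is known to the algorithm. Put $D=\max_i\|\mathbf u^i-\mathbf x^0\|$.

Objective values do not identify the nearest proposal, since a distant point may lie in a nearly flat valley of $F$. The obvious remedy is to share the gradient evaluations among $k+1$ runs of FISTA. Table 1 shows that convexity permits much more.

**Table 1.** Gradient evaluations needed for accuracy $\varepsilon$. Additive constants are omitted, and $\widetilde O$ hides logarithms.

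| Method | Accelerated term | Additive price |
|---|---|---|
| FISTA from $\mathbf x^0$ | $R_0\sqrt{2L/\varepsilon}$ | none |
| FISTA from all $k+1$ points | $(k+1)\,r_{\rm best}\sqrt{2L/\varepsilon}$ | none |
| M-HISTA, in expectation (Theorem 1) | $(1+\eta)\,r_{\rm aff}\sqrt{2L/\varepsilon}$ | $\widetilde O_\eta(k^2)$ |
| C-HISTA, exact centroids (Theorem 2) | $O(r_{\rm conv}\sqrt{L/\varepsilon})$ | $\widetilde O(\min\{k,(LD^2/\varepsilon)^{1/3}\})$ |
| Deterministic lower bound (Theorem 3) | $\Omega(r_{\rm best}\sqrt{L/\varepsilon})$ | $\Omega(\min\{k,(LD^2/\varepsilon)^{1/3}\})$ |

With $L$ and $\varepsilon$ known and the proposals given in advance, our contributions are the following.

- We construct M-HISTA, which takes one ISTA step per iteration and maintains a metric that differs from the identity by rank at most $k$. For fixed $k$, its expected cost is within a factor $1+\eta$ of the FISTA bound from $\mathbf x^0$ and from the best proposal simultaneously, up to lower-order terms. Thus there is no tradeoff between consistency and robustness at leading order.
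- We construct C-HISTA, which uses exact centroids and accepts any compact convex set of proposals. Its additive price is nearly linear in the dimension of that set. The price is also bounded in terms of the Gaussian width, so it can be far smaller than the cost of examining each proposal once.
- We prove a lower bound for deterministic methods on smooth convex functions. It matches the bound for C-HISTA up to constants in the accelerated term and logarithms in the additive term.

Section 2 reviews earlier work. Sections 3 and 4 present the algorithms, and Section 5 gives the lower bound. Section 6 discusses the scope of the results and Section 7 concludes. All proofs are in the appendices.

## 2 Related Work

### 2.1 Safeguarding Learned Optimizers

Heaton *et al.* [6] fall back on a classical step when a learned step fails a test. Banert *et al.* [7] allow learned deviations of controlled size inside an accelerated method. As in [4], the purpose is to preserve a classical worst-case guarantee. The recent preprint [8] determines how much previously collected oracle answers strengthen the standard accelerated potential. Our bounds instead replace the initial distance by the distance to the best combination of the proposals.

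### 2.2 Several Predictions and Predicted Subspaces

Algorithms with several warm starts are studied in [9], [10]. Parallel runs give a general reduction that loses a factor of order $k$. For minimization with a low-dimensional block of variables, Gladin *et al.* [11] run an accelerated method inside a cutting-plane method, so the two costs multiply.

When $f$ is quadratic, $k$ additional gradients reveal the Hessian on a $k$-dimensional subspace, and deflation [12] handles that subspace at an additive cost. This is unavailable when the Hessian varies. We are not aware of an earlier additive bound for general smooth convex $f$.

### 2.3 Acceleration and Cutting Planes

Our constructions use several known ideas. Steps that only gather information come from bundle methods, which were accelerated in [13]. Acceleration and cutting planes are also combined in [14]. The rank-one update in M-HISTA is Shor's space dilation [15]; see also [16]. The improved constant for $g=0$ is that of the optimized gradient method [17].

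C-HISTA descends from the center-of-gravity method [18]. Intrinsic volumes and log-concave reweighting have been used as potentials in contextual search [19], [20]. Our initial density is the integrand of the Wills functional [21].

The lower bound adapts the resisting oracles of [18], [22]. When the proposals are the vertices of an $\ell_1$ ball containing $\mathbf x^*$, the problem becomes one of optimization with mismatched geometry [23], [24]. We claim no priority for that special case.

## 3 M-HISTA: Hybrid Algorithm of ISTA and Free-Form DNNs With a Variable Metric

### 3.1 The Hybrid Step

**Assumption 1.** The function $f$ is convex with $L$-Lipschitz gradient, $g$ is proper, closed and convex, and $F$ attains its minimum $F_*$ at some point $\mathbf x^*$. The algorithm knows $g$, $L$ and $\varepsilon>0$. The $k\ge1$ proposals are arbitrary and are fixed before it starts.

Assumption 1 is in force throughout. A *query* at $\mathbf y$ returns $f(\mathbf y)$ and $\nabla f(\mathbf y)$. From these we form the *answer* $(\mathbf v,\mathbf d,h)$:

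$$\mathbf v=\mathcal T(\mathbf y),\qquad \mathbf d=L(\mathbf y-\mathbf v),\qquad h=f(\mathbf y)+\langle\nabla f(\mathbf y),\mathbf v-\mathbf y\rangle+\tfrac L2\|\mathbf v-\mathbf y\|^2+g(\mathbf v).\tag{3}$$

The *incumbent* $(\mathbf x,\varphi)$ is the pair $(\mathbf v,h)$ with the smallest $h$ so far. We write $\Delta=\varphi-F_*$. Both algorithms maintain an *anchor* $\mathbf z$, choose $\alpha\in(0,1]$, query at

$$\mathbf y=(1-\alpha)\mathbf x+\alpha\mathbf z,\tag{4}$$

and update the incumbent. The first query has $\alpha=1$ and needs no incumbent.

Set $\bar L=L/2$ if $g=0$, and $\bar L=L$ otherwise.

**Lemma 1.** Every answer satisfies $F(\mathbf v)\le h$. The answer to (4) satisfies

$$h-F_*\le(1-\alpha)\Delta+\alpha\langle\mathbf d,\mathbf z-\mathbf x^*\rangle-\frac{\|\mathbf d\|^2}{2\bar L},\tag{5}$$

where $\Delta$ is taken before the query and the first term is zero when $\alpha=1$.

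*Proof.* See Appendix A.1.

Thus $\Delta$ is nonincreasing and $0\le F(\mathbf x)-F_*\le\Delta$. Let $n_\varepsilon$ be the number of queries made until $\Delta\le\varepsilon$. From then on, the incumbent is $\varepsilon$-optimal.

### 3.2 The Algorithm

Let $\mathcal U$ be the affine hull of $\mathbf x^0,\mathbf u^1,\dots,\mathbf u^k$, and let $\mathbf\Pi$ be the orthogonal projector onto $\mathcal U-\mathbf x^0$. We start with a metric in which distances along $\mathcal U$ are negligible. This metric may produce steps that are too long for acceleration. When it does, we spend the iteration on correcting the metric and keep the accumulated momentum. Such iterations turn out to be rare.

A *stage* has parameters $m\ge1$ and $\theta\in(0,1/10]$. Define

$$\ell=\sqrt{\frac{\varepsilon}{2\bar L}},\qquad R=m\ell,\qquad\tau=\frac{\theta}{3\sqrt m},\qquad\kappa=\exp\Big(\frac{\theta^3\sqrt m}{9k}\Big).\tag{6}$$

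Initialize $\mathbf z=\mathbf x^0$, $S=0$ and $\mathbf P=\mathbf I+(\kappa-1)\mathbf\Pi$. Then perform $\lfloor m\rfloor$ iterations as follows.

1. Let $a>0$ solve $(1+\theta)\bar La^2=S+a$. Make the query (4) with $\alpha=a/(S+a)$, and put $q=(\mathbf d^T\mathbf P\mathbf d)^{1/2}$.

2. If
$$a^2\big(q^2-(1+\theta)\|\mathbf d\|^2\big)\le9\tau^2R^2,\tag{7}$$
take an *accelerated step*: $\mathbf z\leftarrow\mathbf z-a\mathbf P\mathbf d$ and $S\leftarrow S+a$.

3. Otherwise take a *metric step*. Keep $S$, and set
$$\mathbf P'=\mathbf P-\frac{\tau}{1+\tau}\frac{\mathbf P\mathbf d\mathbf d^T\mathbf P}{q^2},\qquad\mathbf z\leftarrow\mathbf z-\frac{\tau R}{2q}\mathbf P'\mathbf d.\tag{8}$$
The new $\mathbf P$ is $\mathbf P'$ with every eigenvalue below $1$ raised to $1$.

Since $\mathbf P'\preceq\mathbf P$, the matrix $\mathbf P-\mathbf I$ remains positive semidefinite of rank at most $k$. It can therefore be stored and applied at cost $O(Nk)$.

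### 3.3 Convergence Rate

Write $\|\mathbf e\|_{\mathbf B}^2=\mathbf e^T\mathbf B\mathbf e$ and define
$$\mathcal E=2S\Delta+\|\mathbf z-\mathbf x^*\|^2_{\mathbf P^{-1}},$$
with $S\Delta=0$ when $S=0$.

**Lemma 2.** If $\mathcal E\le R^2$ before an iteration, that iteration increases $\mathcal E$ by at most $\theta^2R^2/m$.

*Proof.* See Appendix A.2.

**Lemma 3.** A stage contains at most $\theta m$ metric steps.

*Proof.* See Appendix A.3.

The right stage length depends on the unknown quality of the proposals, so we search for it on a randomly shifted grid. Given $\eta\in(0,1]$, **M-HISTA** sets $\Lambda=e^{4/\eta}$ and $\theta=\eta/(20\Lambda)$. It draws one number $U$ uniformly from $[0,1)$ and runs stages with $m=\Lambda^{j+U}$ for $j=0,1,2,\dots$. The incumbent is kept between stages.

**Theorem 1 (Convergence Rate of M-HISTA).** Let $\mathbf u\in\mathcal U$ be arbitrary, and put $r=\|\mathbf u-\mathbf x^*\|$ and $D_{\mathbf u}=\|\mathbf u-\mathbf x^0\|$.

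1. A single stage, which is deterministic, reaches $\Delta\le\varepsilon$ within $r/\ell+5\theta m\le m$ queries whenever
$$m\ge m_*:=\frac{2r}{\ell}+\frac1\theta+\Big(\frac{18k}{\theta^3}\log\Big(1+\frac{D_{\mathbf u}}{\ell}\Big)\Big)^2.\tag{9}$$

2. M-HISTA, which knows neither $\mathbf u$ nor $r$, satisfies
$$\mathbb E\,n_\varepsilon\le(1+\eta)\,r\sqrt{\frac{2\bar L}{\varepsilon}}+C_\eta\Big[1+k^2\log^2\Big(1+D_{\mathbf u}\sqrt{\frac{2\bar L}{\varepsilon}}\Big)\Big],\tag{10}$$
where $C_\eta=e^{O(1/\eta)}$ depends only on $\eta$.

*Proof.* See Appendix A.4.

Apply (10) first with $\mathbf u=\mathbf x^0$ and then with the projection of $\mathbf x^*$ onto $\mathcal U$, for which $D_{\mathbf u}\le R_0$. The same algorithm satisfies both

$$\mathbb E\,n_\varepsilon\le(1+\eta)R_0/\ell+C_\eta\qquad\text{(robustness)},$$

$$\mathbb E\,n_\varepsilon\le(1+\eta)r_{\rm aff}/\ell+C_\eta\big[1+k^2\log^2(1+R_0/\ell)\big]\qquad\text{(consistency)}.$$

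Neither bound depends on the dimension or on how far away the bad proposals lie.

For $g=0$ we have $1/\ell=\sqrt{L/\varepsilon}$. Drori [25] proved that, in sufficiently high dimension, deterministic methods started within distance $r$ of a minimizer need $(1-o(1))\,r\sqrt{L/\varepsilon}$ queries in the worst case, as $Lr^2/\varepsilon\to\infty$. At leading order, M-HISTA therefore comes within a factor $1+\eta$ of the best deterministic method that is handed the best point of $\mathcal U$ as its start.

## 4 C-HISTA: Hybrid Algorithm of ISTA and Free-Form DNNs With Centroid Anchors

We now reduce the additive price, at the expense of a constant factor in the accelerated term. Let $\mathcal K$ be a compact convex set that contains $\mathbf x^0$ and has dimension at most $k$. Define

$$D=\max_{\mathbf u\in\mathcal K}\|\mathbf u-\mathbf x^0\|,\qquad w=\mathbb E\max_{\mathbf u\in\mathcal K}\langle\boldsymbol\xi,\mathbf u-\mathbf x^0\rangle,\qquad r=\operatorname{dist}(\mathbf x^*,\mathcal K),$$

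where $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$. When $\mathcal K$ is the convex hull of $\mathbf x^0$ and the proposals, $r=r_{\rm conv}$ and $w\le D\sqrt{2\log(k+1)}$.

### 4.1 Centroids and Cuts

The anchor will be the centroid of an unnormalized log-concave density. For a scale $s>0$, the initial density is

$$\varrho(\mathbf t)=(2\pi s^2)^{-N/2}\exp\Big(-\frac{\operatorname{dist}(\mathbf t,\mathcal K)^2}{2s^2}\Big).\tag{11}$$

It is flat on $\mathcal K$, and its Gaussian tails allow for an inaccurate network. A *cut* at the current centroid $\mathbf z$, in the direction of a unit vector $\mathbf c$, is the update

$$\varrho(\mathbf t)\leftarrow\varrho(\mathbf t)\exp\Big(-\big(1+\langle\mathbf c,\mathbf t-\mathbf z\rangle/s\big)_+\Big).\tag{12}$$

**Lemma 4.** Suppose that $T$ successive cuts are applied to (11), and that each satisfies $\langle\mathbf c,\mathbf z-\mathbf x^*\rangle\ge2s$. Then
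$$T\le8\min\{k\log(1+D/s),\ w/s\}+4r^2/s^2.$$

*Proof.* See Appendix B.1.

### 4.2 The Algorithm and Its Convergence Rate

A *phase* has a target accuracy $\delta>0$ and a guess $R>0$ for $r$. Put

$$p(\delta)=\min\Big\{k\log\big(1+2D\sqrt{L/\delta}\big),\ (Lw^2/\delta)^{1/3}\Big\},$$

$$n=\big\lceil4+16R\sqrt{L/\delta}+32p(\delta)\big\rceil,\qquad\alpha=\frac4n,\qquad s=\frac14\sqrt{\frac{n\delta}{L}}.\tag{13}$$

The phase starts from (11) and makes $n$ queries of the form (4), with $\mathbf z$ the current centroid. A query is a *descent step* if $h\le\varphi-\alpha\delta/2$, where $\varphi$ is the incumbent value before the query. After any other query with $\mathbf d\ne\mathbf 0$, the phase applies (12) with $\mathbf c=\mathbf d/\|\mathbf d\|$.

**Lemma 5.** If $R\ge r$ and $\Delta\le2\delta$ at the start of a phase, then $\Delta\le\delta$ at its end.

*Proof.* See Appendix B.2.

A *round* with guess $R$ first queries $\mathbf x^0$. It then runs phases with $\delta=2^{J-1}\varepsilon,\dots,2\varepsilon,\varepsilon$, where $J$ is the least nonnegative integer with $2^J\varepsilon\ge L(D+R)^2/2$. Define the price

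$$\mathcal P=\min\Big\{k\log^2\big(2+D\sqrt{L/\varepsilon}\big),\ (Lw^2/\varepsilon)^{1/3}\Big\}.\tag{14}$$

**C-HISTA** runs rounds with $R=2^i(1+\mathcal P)\sqrt{\varepsilon/L}$ for $i=0,1,2,\dots$.

**Theorem 2 (Convergence Rate of C-HISTA).** With exact centroids, C-HISTA is deterministic and satisfies

$$n_\varepsilon\le C\Big(1+\operatorname{dist}(\mathbf x^*,\mathcal K)\sqrt{L/\varepsilon}+\mathcal P\Big),\tag{15}$$

where $C$ is an absolute constant.

*Proof.* See Appendix B.3.

## 5 Optimality of the Additive Price

We say that a method *needs at most $n$ queries* on an instance if its output after any $n'\ge n$ queries is $\varepsilon$-optimal. The method may query anywhere and perform unlimited computation.

**Theorem 3 (Lower Bound).** Let $k\ge1$, $r\ge0$ and $D,L,\varepsilon>0$. For every deterministic method, even one that knows these parameters, there is an instance in some finite dimension with the following properties. It has $g=0$, all $k$ proposals lie within distance $D$ of $\mathbf x^0$, and some proposal lies within distance $r$ of a minimizer. On this instance the method needs at least

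$$\max\left\{r\sqrt{\frac{L}{32\varepsilon}},\ \ \min\Big\{k,\Big(\frac{LD^2}{128\varepsilon}\Big)^{1/3}\Big\}\right\}-2\tag{16}$$

queries.

*Proof.* See Appendix C.

By Theorems 2 and 3, the deterministic worst-case complexity is of order

$$1+r\sqrt{L/\varepsilon}+\min\big\{k,(LD^2/\varepsilon)^{1/3}\big\},\tag{17}$$

up to an additive constant and logarithmic factors in the last term. To this precision, the answer is the same whether or not $r$ is known. It is also the same whether $r$ bounds the distance to the best proposal or the distance to the convex hull.

## 6 Discussion

### 6.1 Flexibility

The theorems use no property of the network. They also apply when no single proposal is good but some combination is. For example, suppose that a DNN predicts a support $\mathbb S$ for a sparse problem. Take $\mathbf x^0=\mathbf 0$ and use the coordinate vectors indexed by $\mathbb S$ as proposals. The accelerated term in Theorem 1 then depends only on $\|\mathbf x^*_{\mathbb S^c}\|$, the norm of the entries that the network missed.

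### 6.2 Comparison With HCISTA

The algorithm HCISTA of [4] obtains safety by limiting the influence of the network. In the notation of that paper, put $c=1-2t^n\delta^n\|\mathbf A\|_2^2\in(0,1/2]$. Its constraint on the balancing parameter and the nonexpansiveness of the ISTA step give

$$\|\mathbf x^{n+1}-\mathbf v^n\|\le\frac{c\,\eta^n}{(\eta^n)^2+c}\|\mathbf v^n-\mathbf x^n\|\le\frac{1}{2\sqrt2}\|\mathbf v^n-\mathbf x^n\|.$$

Each move is therefore at most $1.36$ times as long as the ISTA step, even if the network outputs $\mathbf x^*$. The present algorithms allow the anchor to move far. They remain safe because the incumbent value never increases, and because unproductive queries can be charged to a separate potential.

### 6.3 Limitations

Our bounds count queries to $f$ and exclude the cost of producing the proposals. The constant $C_\eta$ is large, and we make no claim about practical speed. We do not analyze the cost of approximating the centroids in C-HISTA. The lower bound concerns general smooth convex functions and is not asserted for the Lasso. We do not know whether one algorithm can combine the leading constant of Theorem 1 with the additive term of Theorem 2.

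## 7 Conclusion

A convex solver can use $k$ untrusted proposals without dividing its effort among them. One sequence of ISTA steps attains the accelerated rate of their best combination, and the price is additive. We have determined this price for deterministic methods up to logarithmic factors. For fixed $k$, a randomized method attains consistency and robustness together, with an arbitrarily small loss in the leading constant.

## Appendix A: Proofs for M-HISTA

### A.1 Proof of Lemma 1

The inequality $F(\mathbf v)\le h$ follows from the $L$-smoothness of $f$. Let $(\mathbf v',\mathbf d',h')$ be the answer at any point $\mathbf y'$. We claim that

$$h'\ge h+\langle\mathbf d,\mathbf v'-\mathbf y\rangle+\frac{\|\mathbf d\|^2}{2\bar L}.\tag{18}$$

For general $g$ we argue as in [1]. The optimality condition for (2) gives $\mathbf d-\nabla f(\mathbf y)\in\partial g(\mathbf v)$. By convexity,

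$$\begin{aligned}h'\ge F(\mathbf v')&\ge f(\mathbf y)+\langle\nabla f(\mathbf y),\mathbf v'-\mathbf y\rangle+g(\mathbf v)+\langle\mathbf d-\nabla f(\mathbf y),\mathbf v'-\mathbf v\rangle\\&=h+\langle\mathbf d,\mathbf v'-\mathbf y\rangle+\frac{\|\mathbf d\|^2}{2L}.\end{aligned}$$

For $g=0$ we have $\mathbf d=\nabla f(\mathbf y)$, $h=f(\mathbf y)-\|\mathbf d\|^2/(2L)$ and $\mathbf v=\mathbf y-\mathbf d/L$, and likewise at $\mathbf y'$. Every $L$-smooth convex function satisfies [26, Theorem 2.1.5]
$$f(\mathbf y')\ge f(\mathbf y)+\langle\mathbf d,\mathbf y'-\mathbf y\rangle+\frac{\|\mathbf d-\mathbf d'\|^2}{2L}.$$
Expanding the square gives $h'\ge h+\langle\mathbf d,\mathbf v'-\mathbf y\rangle+\|\mathbf d\|^2/L$. This proves (18) in both cases.

The incumbent comes from an answer, and the answer at $\mathbf x^*$ is $(\mathbf x^*,\mathbf 0,F_*)$. Apply (18) to these two answers with weights $1-\alpha$ and $\alpha$. Since $(1-\alpha)\mathbf x+\alpha\mathbf x^*-\mathbf y=\alpha(\mathbf x^*-\mathbf z)$, we obtain (5). ∎

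### A.2 Proof of Lemma 2

Write $\mathbf B=\mathbf P^{-1}$, $\mathbf e=\mathbf z-\mathbf x^*$ and $\mu=\langle\mathbf d,\mathbf e\rangle$. After the query the gap is $\Delta'=\min\{\Delta,h-F_*\}$. Note that $9\tau^2R^2=\theta^2R^2/m$.

**i) Accelerated step.** Multiplying (5) by $2(S+a)$ and using the equation for $a$ gives
$$2(S+a)\Delta'\le2S\Delta+2a\mu-(1+\theta)a^2\|\mathbf d\|^2.$$
Moreover,
$$\|\mathbf e-a\mathbf P\mathbf d\|_{\mathbf B}^2=\|\mathbf e\|_{\mathbf B}^2-2a\mu+a^2q^2.$$
Adding these relations shows that $\mathcal E$ increases by at most the left side of (7), and hence by at most $9\tau^2R^2$.

**ii) Metric step.** Since (7) fails, $aq>3\tau R$. Put $\nu=\mu/q$ and $\nu_-=\max\{-\nu,0\}$. The Cauchy–Schwarz inequality gives $|\nu|\le\|\mathbf e\|_{\mathbf B}\le R$.

We first show that

$$2S\Delta'\le2S\Delta-2\tau R\nu_-.\tag{19}$$

If $S=0$, then $\alpha=1$ and (5) gives $\mu\ge h-F_*\ge0$. Both sides of (19) vanish.

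If $S>0$, then $(1+\theta)\bar LS\ge1$, because the first accelerated step gives equality. Hence
$$\frac1\alpha=(1+\theta)\bar La=\frac{1+\sqrt{1+4(1+\theta)\bar LS}}2>\frac32,$$
so $S\alpha=a(1-\alpha)\ge a/3$. By (5), $h-F_*\le\Delta+\alpha\mu$, and therefore $\Delta'\le\Delta-\alpha q\nu_-$. Multiplying by $2S$ and using $aq>3\tau R$ proves (19).

By the Sherman–Morrison formula,

$$\mathbf B':=(\mathbf P')^{-1}=\mathbf B+\tau\,\frac{\mathbf d\mathbf d^T}{q^2},\qquad\mathbf d^T\mathbf P'\mathbf d=\frac{q^2}{1+\tau}.\tag{20}$$

The new error $\mathbf e'=\mathbf e-\frac{\tau R}{2q}\mathbf P'\mathbf d$ therefore satisfies

$$\|\mathbf e'\|_{\mathbf B'}^2=\|\mathbf e\|_{\mathbf B}^2+\tau\nu(\nu-R)+\frac{\tau^2R^2}{4(1+\tau)}\le\|\mathbf e\|_{\mathbf B}^2+2\tau R\nu_-+\frac{\tau^2R^2}4,$$

where we used $|\nu|\le R$. Raising eigenvalues of $\mathbf P'$ can only decrease the left side. Adding (19) shows that $\mathcal E$ increases by at most $\tau^2R^2/4$. ∎

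### A.3 Proof of Lemma 3

Let $\psi(b)=b-1-\log b$ for $0<b\le1$, and $\psi(b)=0$ for $b>1$. This function is nonnegative, convex and differentiable, and $-\psi'(b)\ge1/b-1$.

Consider the potential $\operatorname{tr}\psi(\mathbf B)$, where $\mathbf B=\mathbf P^{-1}$. Initially it is at most $k\log\kappa=\theta^3\sqrt m/9$. It is unchanged by accelerated steps and by raising eigenvalues of $\mathbf P'$ to $1$.

In a metric step, the failure of (7) gives $q^2>(1+\theta)\|\mathbf d\|^2$. Klein's inequality for the convex function $\psi$, together with (20), yields

$$\begin{aligned}\operatorname{tr}\psi(\mathbf B)-\operatorname{tr}\psi(\mathbf B')&\ge\operatorname{tr}\big[\psi'(\mathbf B')(\mathbf B-\mathbf B')\big]\ge\frac{\tau}{q^2}\,\mathbf d^T(\mathbf P'-\mathbf I)\mathbf d\\&\ge\tau\Big(\frac1{1+\tau}-\frac1{1+\theta}\Big)\ge\frac{\tau\theta}3=\frac{\theta^2}{9\sqrt m}.\end{aligned}$$

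The last inequality uses $\tau\le\theta/3$ and $\theta\le1/10$. Since the potential stays nonnegative, there are at most $\theta m$ metric steps. ∎

### A.4 Proof of Theorem 1

**i) A single stage.** Let $m\ge m_*$. Then $\theta m\ge1$, $r\le R/2$ and $\sqrt\kappa\ge1+D_{\mathbf u}/\ell$. Since $\mathbf x^0-\mathbf u$ lies in the range of $\mathbf\Pi$, initially
$$\sqrt{\mathcal E}\le r+D_{\mathbf u}/\sqrt\kappa\le r+\ell\le r+\theta R.$$
By Lemma 2 and induction, throughout the stage

$$\mathcal E\le(r+\theta R)^2+\theta^2R^2\le(r+2\theta R)^2\le R^2.\tag{21}$$

Let $n=\lceil r/\ell+4\theta m\rceil$. Then $n\le r/\ell+5\theta m\le m$. By Lemma 3, the number $j$ of accelerated steps among the first $n$ iterations satisfies

$$j\ge r/\ell+3\theta m\ge\sqrt{1+\theta}\,(r/\ell+2\theta m).\tag{22}$$

The second inequality holds because $\sqrt{1+\theta}\le1+\theta/2$ and $r/\ell+2\theta m\le m$.

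Each accelerated step increases $\sqrt S$ by at least
$$\frac{a}{2\sqrt{S+a}}=\frac{1}{2\sqrt{(1+\theta)\bar L}}.$$
Hence $S\ge j^2/(4(1+\theta)\bar L)$ after $n$ iterations. By (21) and (22),
$$\Delta\le\frac{\mathcal E}{2S}\le\frac{2(1+\theta)\bar L\,\ell^2(r/\ell+2\theta m)^2}{j^2}\le2\bar L\ell^2=\varepsilon.$$

**ii) The randomized schedule.** The first stage with $m\ge m_*$ has $m\le\Lambda m_*$. By part i), it succeeds within $r/\ell+5\theta\Lambda m_*=r/\ell+\eta m_*/4$ queries. The expected total length of the earlier stages is at most
$$\mathbb E\sum_{j\ge0}\Lambda^{j+U}\,\mathbf 1\{\Lambda^{j+U}<m_*\}=\int_0^{\log_\Lambda m_*}\Lambda^t\,dt\le\frac{m_*}{\log\Lambda}=\frac{\eta m_*}4.$$
Thus $\mathbb E\,n_\varepsilon\le r/\ell+\eta m_*/2$. Substituting (9) gives (10) with $C_\eta=162\,\theta^{-6}$. ∎

## Appendix B: Proofs for C-HISTA

We use two published facts.

- **Grünbaum's inequality** [27, Lemma 5.12]. Under a log-concave probability density on $\mathbb R^N$, every closed halfspace containing the centroid has probability at least $1/e$.
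- **The Wills functional bound** [21]. For every nonempty compact convex set $\mathcal C\subset\mathbb R^N$,
$$\mathbb E\exp\Big(\max_{\mathbf t\in\mathcal C}\big[\langle\boldsymbol\xi,\mathbf t\rangle-\tfrac12\|\mathbf t\|^2\big]\Big)\le\exp\Big(\mathbb E\max_{\mathbf t\in\mathcal C}\langle\boldsymbol\xi,\mathbf t\rangle\Big).\tag{23}$$

### B.1 Proof of Lemma 4

Let $\varrho_i$ be the density after $i$ cuts, and let $Z_i=\int\varrho_i$.

**i) The initial mass.** The set $\mathcal K$ lies in a cube of side $2D$ and dimension at most $k$. Replacing $\mathcal K$ by this cube increases (11), and the resulting integral factorizes. Hence
$$Z_0\le\Big(1+\frac{2D}{s\sqrt{2\pi}}\Big)^k\le(1+D/s)^k.$$
The substitution $\mathbf t=\mathbf x^0+s\boldsymbol\xi$ also identifies $Z_0$ with the left side of (23) for $\mathcal C=(\mathcal K-\mathbf x^0)/s$. Therefore

$$\log Z_0\le\min\{k\log(1+D/s),\ w/s\}.\tag{24}$$

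**ii) Each cut removes mass.** Every $\varrho_i$ is log-concave. On the halfspace $\langle\mathbf c,\mathbf t-\mathbf z\rangle\ge0$ the factor in (12) is at most $1/e$, and elsewhere it is at most $1$. Grünbaum's inequality gives
$$Z_i/Z_{i-1}\le1-e^{-1}(1-e^{-1})<e^{-1/4}.$$
Consequently,

$$\log Z_T\le\log Z_0-T/4.\tag{25}$$

**iii) Mass near the minimizer survives.** Let $\mathbf X=\mathbf x^*+s\boldsymbol\xi$, with density $\phi$. Let $\mathbf u$ be the point of $\mathcal K$ nearest to $\mathbf x^*$. Then
$$\mathbb E\log\frac{\varrho_0(\mathbf X)}{\phi(\mathbf X)}\ge\frac{\mathbb E\|\mathbf X-\mathbf x^*\|^2-\mathbb E\|\mathbf X-\mathbf u\|^2}{2s^2}=-\frac{r^2}{2s^2}.$$
For each cut, the hypothesis of the lemma gives
$$\mathbb E\big(1+\langle\mathbf c,\mathbf X-\mathbf z\rangle/s\big)_+\le\mathbb E(\xi_1-1)_+<\tfrac18.$$
By Jensen's inequality,

$$\log Z_T\ge\mathbb E\log\frac{\varrho_T(\mathbf X)}{\phi(\mathbf X)}\ge-\frac{r^2}{2s^2}-\frac T8.\tag{26}$$

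Combining (24)–(26) proves the lemma. ∎

### B.2 Proof of Lemma 5

Suppose that $\Delta>\delta$ at the end of the phase. Then $\Delta>\delta$ throughout it. Each descent step lowers $\Delta$ by at least $\alpha\delta/2$, so there are fewer than $2/\alpha=n/2$ descent steps.

At any other query, $h-F_*>\Delta-\alpha\delta/2$. Using (5), $\bar L\le L$ and $\Delta>\delta$, we get
$$\frac{\alpha\delta}2<\alpha\langle\mathbf d,\mathbf z-\mathbf x^*\rangle-\frac{\|\mathbf d\|^2}{2L}.$$
In particular $\mathbf d\ne\mathbf 0$, so a cut is made, and $\mu:=\langle\mathbf c,\mathbf z-\mathbf x^*\rangle$ is positive. The right side equals $\alpha\mu\|\mathbf d\|-\|\mathbf d\|^2/(2L)$, which is at most $\alpha^2L\mu^2/2$. Hence
$$\mu>\sqrt{\delta/(\alpha L)}=2s,$$
and Lemma 4 applies to all cuts of the phase.

We next show that the minimum in Lemma 4 is at most $n/32$. Recall that $n\ge4$ and $p(\delta)\le n/32$.

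- If $p(\delta)$ equals its first term, then $D/s\le2D\sqrt{L/\delta}$ gives $k\log(1+D/s)\le p(\delta)\le n/32$.
- If $p(\delta)$ equals its second term, then $w/s=4p(\delta)^{3/2}/\sqrt n\le n/32$.

Finally, $n\ge16r\sqrt{L/\delta}$ gives $4r^2/s^2=64Lr^2/(n\delta)\le n/4$. There are thus at most $n/4+n/4=n/2$ cuts. The phase would have fewer than $n$ queries in total, a contradiction. ∎

### B.3 Proof of Theorem 2

Consider a round with $R\ge r$. After the query at $\mathbf x^0$, inequality (5) with $\alpha=1$ gives
$$\Delta\le\tfrac L2\|\mathbf x^0-\mathbf x^*\|^2\le\tfrac L2(D+R)^2\le2^J\varepsilon.$$
Applying Lemma 5 to each phase shows that the round ends with $\Delta\le\varepsilon$.

To count queries, put $\beta=D\sqrt{L/\varepsilon}$ and $\rho=R\sqrt{L/\varepsilon}$. By (13), a round with any guess $R$ makes at most

$$1+5J+16\rho\sum_{j\ge0}2^{-j/2}+32\sum_{j\ge0}p(2^j\varepsilon)\tag{27}$$

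queries. Since
$$\sum_{j\ge0}\log(1+2^{1-j/2}\beta)=O(\log^2(2+\beta))\qquad\text{and}\qquad\sum_{j\ge0}2^{-j/3}=O(1),$$
the last sum in (27) is $O(\mathcal P)$.

We also have $J=O(\log(2+\beta)+\rho)$. The set $\mathcal K$ contains a segment of length $D$ starting at $\mathbf x^0$, so $w\ge D/\sqrt{2\pi}$. It follows that $\log(2+\beta)=O(1+\mathcal P)$, whichever term attains the minimum in (14). A round therefore costs $O(1+\mathcal P+\rho)$ queries.

In round $i$ we have $\rho=2^i(1+\mathcal P)$. The costs up to the first round with $R\ge r$ are bounded by a geometric series with sum $O(1+\mathcal P+r\sqrt{L/\varepsilon})$. ∎

## Appendix C: Proof of Theorem 3

Fix $n\ge1$ and let $\mathbf x^0=\mathbf 0$. Denote the first $n-1$ queries by $\mathbf y^1,\dots,\mathbf y^{n-1}$, and the output that follows them by $\mathbf y^n$.

We give two constructions. Each has a parameter $\gamma>0$ and an offset $\zeta=\gamma/(2n)$. Each chooses $1$-Lipschitz affine functions $l_0,\dots,l_n$, where $l_0$ is fixed in advance and $l_t$ is chosen after $\mathbf y^t$ is known. Put
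$$\chi_t=\max\{0,l_0,\dots,l_t\},\qquad\chi=\chi_n.$$

**i) The accelerated term.** Work in $\mathbb R^n$, let every proposal be $\mathbf 0$, and set $\gamma=r/\sqrt n$ and $l_0=0$. Let $i_t$ maximize $|y_i^t|$ over the indices not yet used. Choose $\sigma_t\in\{\pm1\}$ with $\sigma_ty^t_{i_t}=|y^t_{i_t}|$, and set
$$l_t(\mathbf x)=\sigma_tx_{i_t}+\gamma-t\zeta.$$
Then $\chi(\mathbf y^t)\ge\gamma/2$ for every $t$. The function $\chi$ vanishes at $-\gamma\sum_t\sigma_t\mathbf e_{i_t}$, which has norm $r$.

**ii) The additive term.** Suppose that $n+1\le k$. Work in $\mathbb R^{n+1}$ with proposals $D\mathbf e_1,\dots,D\mathbf e_{n+1}$, repeated if necessary. Set $\gamma=D/(2(n+1))$. Let $i_t$ maximize $y_i^t$ over the indices not yet used, and set
$$l_0(\mathbf x)=\frac{D-\sum_ix_i}{n+1},\qquad l_t(\mathbf x)=x_{i_t}-t\zeta.$$
The largest coordinate $M$ of $\mathbf y^t$ is attained at one of $i_1,\dots,i_t$. Hence
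$$\chi(\mathbf y^t)\ge\max\{M-t\zeta,\ 2\gamma-M\}\ge\gamma/2.$$
One index $j$ is never used, and $\chi$ vanishes at the proposal $D\mathbf e_j$.

**iii) Smoothing.** In both constructions, $l_{t'}(\mathbf y^t)\le l_t(\mathbf y^t)-\zeta$ for $t'>t$. Therefore $\chi=\chi_t$ on the ball of radius $\zeta/2$ around $\mathbf y^t$. With $\omega=\zeta/4$, define
$$f(\mathbf y)=L\omega\min_{\mathbf x}\Big\{\chi(\mathbf x)+\frac{\|\mathbf x-\mathbf y\|^2}{2\omega}\Big\},$$
and define $f_t$ in the same way from $\chi_t$. As a scaled Moreau envelope, $f$ is convex and $L$-smooth. Its minimum value is $0$, attained wherever $\chi$ vanishes.

Since $\chi$ and $\chi_t$ are $1$-Lipschitz, the inner minimizers for $f(\mathbf y^t)$ and $f_t(\mathbf y^t)$ lie within distance $\omega$ of $\mathbf y^t$. They therefore coincide, so $f$ and $f_t$ have the same value and gradient at $\mathbf y^t$. Answering the $t$th query with $f_t$ thus reproduces the run of the method on the single function $f$.

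The Lipschitz property also gives
$$f(\mathbf y^n)\ge L\omega\big(\chi(\mathbf y^n)-\omega/2\big)\ge\frac{L\omega(\gamma-\omega)}2>\frac{L\gamma^2}{32n}.$$
This exceeds $\varepsilon$ in the first construction when $n\le r\sqrt{L/(32\varepsilon)}$. It exceeds $\varepsilon$ in the second when $n+1\le\min\{k,(LD^2/(128\varepsilon))^{1/3}\}$.

In either case the method needs at least $n$ queries. Taking the largest admissible $n$ gives (16). If no $n\ge1$ is admissible, (16) is trivial. ∎
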